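# Randomized Strategy Grafting in Extensive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategy grafting builds a strategy for a two-player zero-sum game with perfect recall by solving $p$ sub-games independently and joining the solutions. Waugh, Bard and Bowling proved that the result loses at most $3p\varepsilon$ relative to a base strategy, against an $\varepsilon$-best response to that base, if every sub-game represents the opponent in full. In this paper we group the player's blocks of decisions at random and rescale the sub-games. With the opponent represented in full and the rescaled sub-games solved to accuracy $\varepsilon$, the loss is at most $3\varepsilon$ for every $p$. More importantly, the result approaches the best worst-case value that any grafted strategy can have, even if each sub-game contains only $m$ blocks of the player and $k$ sampled blocks of the opponent. Against any fixed opponent, the expected shortfall from that value is at most
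$$2\varepsilon+3L\left(\sqrt{\ln B/m}+\sqrt{\ln A/k}\right).$$
Here $A$ and $B$ bound the numbers of pure strategies in one block of the player and of the opponent. The parameter $L$ measures how concentrated the payoffs are, and is at most $2$ when blocks are independent uniform private types and utilities lie in $[-1,1]$. We give slightly weaker bounds against an opponent who sees the grafted strategy. Finally, for bounded $L$, we show that no method which reads this few blocks per graft has a better rate, provided that the game has a large constant factor more blocks than a graft reads.

## 1 Introduction

Extensive games describe sequential decisions made under private information. When such a game is too large to solve, it is natural to cut it into pieces and solve the pieces separately. The difficulty is that the opponent does not know which piece is being played, so the right strategy for one piece depends on the strategies chosen for the others.

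Strategy grafting, introduced by Waugh, Bard and Bowling [15] and generalized by Gibson and Szafron [6], coordinates the pieces through a common base strategy. Each graft optimizes one block of the player's decisions while the base plays the rest. Theorem 1 of [15] states that $p$ grafts, each an $\varepsilon$-Nash equilibrium, together lose at most $3p\varepsilon$ against an $\varepsilon$-best response to the base. This guarantee weakens as grafts are added, says nothing about other opponents, and promises no positive gain. As its authors point out, it also requires each sub-game to contain the opponent's whole strategy space.

Later work has concentrated on safety, meaning that the new strategy is no more exploitable than the base. Safe sub-game solving [3, 4, 9, 12] achieves this on sub-games that are closed under common knowledge, which excludes splitting a player's private hands among sub-games. Zhang and Sandholm [16] allow such splits. They show that independent solves can be very exploitable, and they restore safety by updating the base between solves or by restricting where solves are used. Liu et al. [11] give a safe variant of this method, and also restrict the opponent while retaining some safety in the limit. To our knowledge, none of these results bounds the distance from optimal play when private hands are split among independent solves.

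In this paper we prove such a bound. We form groups of the player's blocks at random, pair each group with a random sample of the opponent's blocks, and rescale the resulting sub-game so that it stands in for the whole game. The sub-games are solved once, in parallel, by any equilibrium finding technique. If the opponent is kept whole, the factor $p$ disappears and the guarantee holds against every opponent. Whether or not the opponent is sampled, the expected performance approaches that of the best grafted strategy. The error depends on the sample sizes, the complexity of a single block, and a measure of payoff concentration. For games with independent uniform private types, sub-games whose size is independent of the number of types therefore suffice for near-optimal play against an unabstracted opponent. We also prove a matching lower bound for the rate against a fixed opponent.

The closest precedent for the construction is the POP method of Narayanan et al. [13], which splits a resource allocation problem at random and is analyzed there for a simple allocation model. Our rescaling corresponds to their resource splitting. The safety statement alone is a short convexity argument in the spirit of [11, 13, 16]. Solving a sampled problem in place of a population problem also underlies replica matching in mechanism design [7] and minibatch optimal transport [2]. Sampled regret minimization [10] attains square-root rates too, through many rounds of interaction, and we claim no advantage over it in running time. Our contribution is the near-optimality of one round of arbitrary equilibrium solves with both players sampled, together with the lower bound.

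## 2 Background

Throughout, $\Gamma$ is a finite two-player zero-sum extensive game with perfect recall. We write $u$ for the utility of player 1, $H_1$ and $H_2$ for the histories where each player acts, and $[n]$ for $\{1,\dots,n\}$. Strategies are behavioral, and $\operatorname{avg}$ denotes a uniform average.

**Definition 1 (Worst-Case Value)** *The **worst-case value** of a strategy $x$ of player 1 is $v(x)=\min_y u(x,y)$. A strategy $y$ is an **$\eta$-best response** to $x$ if $u(x,y)\le v(x)+\eta$. A profile is an **$\varepsilon$-Nash equilibrium** if neither player gains more than $\varepsilon$ by deviating. The **exploitability** of $x$ is the value of the game minus $v(x)$.*

**Definition 2 (Grafting Partition)** *[15] A **grafting partition** for player 1 is a partition $G=\{G_0,\dots,G_n\}$ of $H_1$ that splits no information set and has the following property. If $i\ge1$ and $h\in G_i$ is a prefix of $h'\in H_1$, then $h'\in G_i\cup G_0$. We call $G_1,\dots,G_n$ the **blocks**. The definition for player 2 is the same.*

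Fix a base strategy $\sigma_1$ and a grafting partition $G$. Let $\Sigma^G$ be the set of strategies that agree with $\sigma_1$ on $G_0$, and let
$$v^G=\max_{x\in\Sigma^G}v(x).$$
No grafted strategy has a worst-case value above $v^G$. If $G_0$ is empty, then $v^G$ is the value of the game.

We also fix a grafting partition $\{F_0,\dots,F_q\}$ for player 2 with $F_0$ empty. The choice $q=1$ is always available. We write $x_i$ and $y_t$ for the parts of strategies on $G_i$ and $F_t$. Let $A\ge2$ and $B\ge2$ be upper bounds on the number of pure strategies on one block of player 1 and of player 2, respectively. The letters $a$ and $b$ denote such pure strategies.

A terminal history passes through at most one block of each player. Label it $(i,t)$ if it passes through $G_i$ and $F_t$. Use $i=0$ if it meets no block of player 1, and any fixed choice of $t\in[q]$ if player 2 never acts. Let $Z_{it}$ be the set of terminal histories labeled $(i,t)$.

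**Definition 3 (Block Payoffs)** *For $x\in\Sigma^G$, $i\in[n]$ and $t\in[q]$, the **base payoff** and the **block gain** are*
$$c_t(y_t)=q\sum_{i=0}^n\sum_{z\in Z_{it}}u(z)\Pr(z|\sigma_1,y),$$
$$g_{it}(x_i,y_t)=nq\sum_{z\in Z_{it}}u(z)\big(\Pr(z|x,y)-\Pr(z|\sigma_1,y)\big).$$
*With $w_{it}=\max_{a,b}|g_{it}(a,b)|$, the **concentration** of the game is $L=\big(\operatorname{avg}_{i\in[n],t\in[q]}w_{it}^2\big)^{1/2}$.*

The labels ensure that these functions depend only on the arguments shown. Summing over terminal histories gives
$$u(x,y)=\operatorname*{avg}_{t\in[q]}\Big[c_t(y_t)+\operatorname*{avg}_{i\in[n]}g_{it}(x_i,y_t)\Big].\tag{1}$$
No information set occurs twice along a history. We may therefore treat $x_i$ and $y_t$ as distributions over pure strategies, and $c_t$ and $g_{it}$ as the corresponding expectations.

The main example is a game in which chance deals types $(i,t)$ with probability $\mu(i,t)$, each player observes her own type, and the blocks and labels are given by the types. If $|u|\le1$, then $w_{it}\le 2nq\,\mu(i,t)$, and so $L\le2\big(nq\sum_{i,t}\mu(i,t)^2\big)^{1/2}$. Independent uniform types give $L\le2$. The deal of private cards in Texas Hold'em gives $L\le2\sqrt{1326/1225}<2.1$.

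## 3 Randomized Grafting

We first explain why the sub-games must change. Let chance deal player 1 one of $p\ge3$ equally likely types, each forming a block. She either stays or switches, and the base always stays. Player 2 observes nothing and goes left or right. We list utilities as (left, right).

Suppose that staying pays $(0,2/p)$ and switching pays $(1,2/p-1)$. In the sub-game of [15], a type that switches with probability $\lambda$ makes the overall payoffs $(\lambda/p,(2-\lambda)/p)$. Every exact graft therefore switches, and the worst-case value drops from $0$ to $2/p-1$. This is essentially the example in [16, Proposition 3].

Suppose instead that staying pays $(0,\varepsilon)$ and switching pays $(-p\varepsilon,\varepsilon-3p\varepsilon)$. One switching type makes the payoffs $(-\varepsilon,-2\varepsilon)$, so (switch, left) is an $\varepsilon$-Nash equilibrium of each sub-game. Right is an $\varepsilon$-best response to the base, and grafting loses exactly $3p\varepsilon$ against it. The bound of [15] thus cannot be improved for the original construction.

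In both games, each graft acts as if it were the only one to deviate. We will have each graft assume that the other blocks deviate as its own blocks do. Random grouping makes this assumption approximately correct.

**Definition 4 (Graft Game)** *For nonempty $S\subseteq[n]$ and $T\subseteq[q]$, the **graft game** $\Gamma^{S,T}$ is the zero-sum game in which player 1 chooses $(x_i)_{i\in S}$, player 2 chooses $(y_t)_{t\in T}$, and the utility is*
$$U_{S,T}(x,y)=\operatorname*{avg}_{t\in T}\Big[c_t(y_t)+\operatorname*{avg}_{i\in S}g_{it}(x_i,y_t)\Big].$$

**Definition 5 (Randomized Grafted Strategy)** *Let $n=pm$, adding empty blocks if necessary, and let $1\le k\le q$. Draw a uniformly random ordered partition $S_1,\dots,S_p$ of $[n]$ into sets of size $m$. Independently, draw independent uniformly random $k$-element subsets $T_1,\dots,T_p$ of $[q]$. The $j$-th **graft** is player 1's part of an $\varepsilon$-Nash equilibrium of $\Gamma^{S_j,T_j}$. The **randomized grafted strategy** $\sigma_1^*$ follows $\sigma_1$ on $G_0$ and follows the $j$-th graft on $G_i$ for $i\in S_j$. The grafts are **solved independently** if the $j$-th graft is a function of $(S_j,T_j)$ and of its own independent random bits.*

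Three features of this construction deserve comment. First, the graft game is an extensive game with perfect recall. Chance begins by tossing a fair coin that player 2 does not see. On heads, $\Gamma$ is played with player 1 following $\sigma_1$ outside the blocks in $S$, and utilities are multiplied by $2pq/k$. On tails, she follows $\sigma_1$ everywhere, and utilities are multiplied by $-2(p-1)q/k$. In both cases, player 2's moves outside $T$ become chance moves, and terminal histories with label $t\notin T$ pay zero. The expected utility is $U_{S,T}$.

Second, only $m$ blocks of player 1 and $k$ blocks of player 2 contain decisions. The rest of the game enters through the base payoffs, which can be tabulated once on player 2's action sequences.

Third, when $m=1$ and $k=q$, each graft game has exactly the decisions of a sub-game in [15]. The only change is that the gain over the base is multiplied by $p$.

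We can now state the main result.

**Theorem 1** *Let $\sigma_1^*$ be a randomized grafted strategy, and put*
$$\delta_1=3L\sqrt{\frac{\ln B}{m}},\qquad \delta_2=3L\sqrt{\frac{\ln A}{k}}.$$

*(a) If $k=q$, then $v(\sigma_1^*)\ge v(\sigma_1)-2\varepsilon$ for every outcome of the random choices, and $\mathbb E\,v(\sigma_1^*)\ge v^G-2\varepsilon-\delta_1$.*

*(b) For every $k$ and every fixed strategy $\sigma_2$ of player 2,*
$$\mathbb E\,u(\sigma_1^*,\sigma_2)\ge v^G-2\varepsilon-\delta_1-\delta_2 .$$

*(c) If the grafts are solved independently, then*
$$\mathbb E\,v(\sigma_1^*)\ge v^G-2\varepsilon-\delta_1-\delta_2-4L\sqrt{\frac{\ln B}{p}} .$$

*(d) However the equilibria are selected,*
$$\mathbb E\,v(\sigma_1^*)\ge v^G-2\varepsilon-\delta_1-12\lceil\log_2 2k\rceil\,L\sqrt{\frac{\ln A\,\ln B}{k}} .$$

Parts (c) and (d) concern an opponent who sees $\sigma_1^*$ and responds in the full game. The extra term in (c) decreases with the number of grafts, and is at most $\frac43\delta_1$ once $p\ge m$. Part (d) has no dependence on $p$.

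The proof uses two known facts about sampling, which we prove for completeness. The first combines symmetrization with a comparison of Hoeffding [8].

**Lemma 1** *Let $W$ be a random element of a finite set, and let $f_1,\dots,f_M$ be real functions on that set with $|f_b|\le w$ pointwise. Let $W_1,\dots,W_r$ be independent copies of $W$ or, if $W$ is uniform, a sample without replacement. Then*
$$\mathbb E\max_b\Big[\operatorname*{avg}_{s\in[r]}f_b(W_s)-\mathbb Ef_b(W)\Big]\le\sqrt{\frac{8\ln M}{r}\,\mathbb E\,w(W)^2}.$$

PROOF. For independent copies, symmetrization with independent uniform signs $\xi_s$ bounds the left side by $\frac2r\mathbb E\max_b\sum_s\xi_sf_b(W_s)$. Given the sample, each sum has moment generating function at most $\exp(\lambda^2\sum_sw(W_s)^2/2)$. The expected maximum is therefore at most $\big(2\ln M\sum_sw(W_s)^2\big)^{1/2}$, and Jensen's inequality gives the claim.

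For sampling without replacement, draw $r$ independent copies and extend the set of values drawn, uniformly at random, to a set $R$ of size $r$. By symmetry $R$ is uniform, and given $R$ each copy is uniform on $R$. Averages over $R$ are thus conditional expectations of averages over the copies. The claim follows from convexity of the maximum. ∎

The second fact controls the dependence between the groups. It is a Brascamp–Lieb inequality for permutations, and we follow the semigroup method of Carlen, Lieb and Loss [5] and Barthe et al. [1].

**Lemma 2** *For the random partition of Definition 5 and positive functions $f_1,\dots,f_p$ on $m$-element sets,*
$$\mathbb E\prod_j\sqrt{f_j(S_j)}\le\prod_j\sqrt{\mathbb Ef_j(S_j)}.$$

PROOF. Let $\mathcal Lf(S)=\sum_\rho\big(f(\rho S)-f(S)\big)$, where $\rho$ ranges over the transpositions of $[n]$. The functions $f_j^\zeta=e^{\zeta\mathcal L}f_j$ are positive and tend to the constants $\mathbb Ef_j(S_j)$ as $\zeta\to\infty$. For a partition $\mathbf S$, put $\Phi_\zeta(\mathbf S)=\prod_jf_j^\zeta(S_j)^{1/2}$ and $r_{j\rho}=f_j^\zeta(\rho S_j)/f_j^\zeta(S_j)$.

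A transposition changes at most two groups, so at most two of the ratios $r_{1\rho},\dots,r_{p\rho}$ differ from one. The arithmetic–geometric mean inequality then gives $\frac12\sum_j(r_{j\rho}-1)\ge\prod_j\sqrt{r_{j\rho}}-1$. Hence
$$\frac{d}{d\zeta}\Phi_\zeta(\mathbf S)=\Phi_\zeta(\mathbf S)\sum_\rho\frac12\sum_j(r_{j\rho}-1)\ge\sum_\rho\big(\Phi_\zeta(\rho\mathbf S)-\Phi_\zeta(\mathbf S)\big).$$
The right side has mean zero, so $\mathbb E\Phi_\zeta$ is nondecreasing. Compare $\zeta=0$ with $\zeta\to\infty$. ∎

PROOF OF THEOREM 1. Define
$$\phi_t^S(x)=\min_b\Big[c_t(b)+\operatorname*{avg}_{i\in S}g_{it}(x_i,b)\Big],\qquad V_{S,T}(x)=\min_yU_{S,T}(x,y)=\operatorname*{avg}_{t\in T}\phi^S_t(x).$$
For numbers $f_1,\dots,f_q$, write $\Delta_T(f_t)=\operatorname{avg}_{t\in T}f_t-\operatorname{avg}_{t\in[q]}f_t$.

The groups have equal size, so (1) gives $u=\operatorname{avg}_jU_{S_j,[q]}$ on $\Sigma^G$. Consequently,
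$$v(\sigma_1^*)\ge\operatorname*{avg}_jV_{S_j,[q]}(\sigma_1^*).\tag{2}$$
Let $\hat y$ be player 2's part of the $j$-th equilibrium. For every $x\in\Sigma^G$,
$$V_{S_j,T_j}(\sigma_1^*)\ge U_{S_j,T_j}(\sigma_1^*,\hat y)-\varepsilon\ge U_{S_j,T_j}(x,\hat y)-2\varepsilon\ge V_{S_j,T_j}(x)-2\varepsilon.\tag{3}$$

Fix $\tau\in\Sigma^G$ with $v(\tau)=v^G$. Lemma 1, applied to the functions $i\mapsto-g_{it}(\tau_i,b)$, gives
$$\mathbb E\,\phi_t^{S_j}(\tau)\ge\phi_t^{[n]}(\tau)-\sqrt{\frac{8\ln B}{m}\operatorname*{avg}_{i\in[n]}w_{it}^2}.$$
The set $T_j$ is uniform and independent of $S_j$. Averaging over $t$, and using Jensen's inequality and (3), we obtain
$$\mathbb E\,V_{S_j,T_j}(\sigma_1^*)\ge v^G-2\varepsilon-\delta_1.\tag{4}$$

**Part (a).** Here $T_j=[q]$. All gains vanish at $\sigma_1$, so $V_{S_j,[q]}(\sigma_1)=v(\sigma_1)$. The first claim follows from (2) and (3), and the second from (2) and (4).

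**Part (b).** Write $y=\sigma_2$. For every $x\in\Sigma^G$,
$$U_{S,T}(x,y)-U_{S,[q]}(x,y)\le\Delta_T\big(c_t(y_t)\big)+\operatorname*{avg}_{i\in S}\max_a\Delta_T\big(g_{it}(a,y_t)\big).$$
The right side does not involve $x$. Take $(S,T)=(S_j,T_j)$. The first term has mean zero. By Lemma 1, the second has mean at most
$$\operatorname*{avg}_{i\in[n]}\sqrt{\frac{8\ln A}{k}\operatorname*{avg}_{t\in[q]}w_{it}^2}\le\delta_2.$$
It follows that $\mathbb E\,U_{S_j,[q]}(\sigma_1^*,y)\ge\mathbb E\,V_{S_j,T_j}(\sigma_1^*)-\delta_2$. Apply (4) and average over $j$.

**Part (c).** Let $X_j(t,b)=\frac1n\sum_{i\in S_j}g_{it}(\sigma^*_{1,i},b)$, where $\sigma^*_{1,i}$ is the part of $\sigma_1^*$ on $G_i$. By (1), $v(\sigma_1^*)=\operatorname{avg}_t\min_b[c_t(b)+\sum_jX_j(t,b)]$. Replacing each $X_j$ by its mean turns this expression into $\min_y\mathbb E\,u(\sigma_1^*,y)$. Therefore
$$\mathbb E\,v(\sigma_1^*)\ge\min_y\mathbb E\,u(\sigma_1^*,y)-\operatorname*{avg}_{t\in[q]}\mathbb E\max_b\sum_j\big(\mathbb EX_j(t,b)-X_j(t,b)\big).\tag{5}$$

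Fix $t$ and $b$ and drop them from the notation. By Cauchy–Schwarz, every outcome satisfies
$$\sum_jX_j^2\le\kappa_t^2:=\frac1p\operatorname*{avg}_{i\in[n]}w_{it}^2.$$
Let $X_j'$ be an independent copy of $X_j$. The difference $D=X_j'-X_j$ is symmetric, so for $\lambda>0$,
$$\mathbb E\,e^{2\lambda D-2\lambda^2D^2}=\mathbb E\big[\cosh(2\lambda D)e^{-2\lambda^2D^2}\big]\le1.$$
Use $D^2\le2X_j^2+2X_j'^2$ and apply Jensen's inequality in $X_j'$. This shows that $\mathbb EY_j\le1$, where
$$Y_j=\exp\Big(2\lambda(\mathbb EX_j-X_j)-4\lambda^2\big(X_j^2+\mathbb EX_j^2\big)\Big).$$

Given the partition, the $Y_j$ are independent, and the law of $Y_j$ depends only on $S_j$. Lemma 2 with $f_j(S_j)=\mathbb E[Y_j|S_j]$ yields
$$\mathbb E\prod_j\sqrt{Y_j}\le\mathbb E\prod_j\sqrt{f_j(S_j)}\le1.$$
Since $\sum_j(X_j^2+\mathbb EX_j^2)\le2\kappa_t^2$, we conclude that
$$\mathbb E\exp\Big(\lambda\sum_j(\mathbb EX_j-X_j)\Big)\le e^{4\lambda^2\kappa_t^2}.$$
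The expected maximum in (5) is thus at most $\inf_{\lambda>0}(\ln B/\lambda+4\lambda\kappa_t^2)=4\kappa_t\sqrt{\ln B}$. As $\operatorname{avg}_t\kappa_t\le L/\sqrt p$, the claim follows from (b).

**Part (d).** Fix $S$, and let $L_S^2=\operatorname{avg}_{i\in S,t\in[q]}w_{it}^2$ and $N=\lceil\log_2k\rceil$. We will show that, for a uniform $k$-element set $T$,
$$\mathbb E\sup_x\Delta_T\big(\phi_t^S(x)\big)\le12(N+1)L_S\sqrt{\frac{\ln A\ln B}{k}}.\tag{6}$$
This suffices. Indeed $V_{S,T}(x)-V_{S,[q]}(x)=\Delta_T(\phi_t^S(x))$ and $\mathbb EL_{S_j}\le L$, so (2), (4) and (6) give (d).

We prove (6) by chaining Maurey's sampling approximation, a standard device for covering bounds [17]. For a list $\omega=((i_1,a_1),\dots,(i_r,a_r))$, put
$$\psi_t(\omega)=\min_b\Big[c_t(b)+\operatorname*{avg}_{s\in[r]}g_{i_st}(a_s,b)\Big].$$
Let $\psi_t^r(x)$ be the mean of $\psi_t(\omega)$ when the $r$ pairs are independent, $i_s$ is uniform in $S$, and $a_s$ is drawn from $x_{i_s}$. Let $\psi_t^0=\min_bc_t(b)$. Then
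$$\phi_t^S=\psi_t^0+(\psi_t^1-\psi_t^0)+\sum_{r\in\{1,2,4,\dots,2^{N-1}\}}(\psi_t^{2r}-\psi_t^r)+(\phi_t^S-\psi_t^{2^N}),$$
where the sum is empty if $N=0$. We bound $\mathbb E\sup_x\Delta_T$ for each term.

The first term does not depend on $x$ and contributes zero. The second is a mean of the quantities $\psi_t((i,a))-\psi_t^0$, each at most $w_{it}$ in absolute value. Maximizing over $a$ for each $i$ and applying Lemma 1 bounds its contribution by $L_S\sqrt{8\ln A/k}$.

Next consider a term of the sum. For a list $\omega$ of length $2r$, let $\omega'$ consist of $r$ of its positions chosen uniformly at random, and put $h_t(\omega)=\psi_t(\omega)-\mathbb E_{\omega'}\psi_t(\omega')$. Concavity of the minimum and Lemma 1 show that every list satisfies
$$0\le h_t(\omega)\le\sqrt{\frac{8\ln B}{r}\operatorname*{avg}_{s\in[2r]}w_{i_st}^2}.$$
Moreover $\psi_t^{2r}(x)-\psi_t^r(x)=\mathbb E_\omega h_t(\omega)$, and the law of the indices $i_s$ does not depend on $x$. Hence
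$$\sup_x\Delta_T\big(\psi_t^{2r}(x)-\psi_t^r(x)\big)\le\mathbb E_{i_1,\dots,i_{2r}}\max_{a_1,\dots,a_{2r}}\Delta_T\big(h_t(\omega)\big).$$
The maximum has at most $A^{2r}$ terms. By Lemma 1 and Jensen's inequality, the contribution is at most
$$\sqrt{\frac{16r\ln A}{k}}\sqrt{\frac{8\ln B}{r}}\;L_S=L_S\sqrt{\frac{128\ln A\ln B}{k}}.$$

Finally, concavity and Lemma 1 place the last term between $0$ and $\big(8\ln B\operatorname{avg}_{i\in S}w_{it}^2/2^N\big)^{1/2}$ for every $x$. It therefore contributes at most $L_S\sqrt{8\ln B/k}$. Since $\sqrt{128}<12$ and $2\sqrt{8/\ln2}<12$, the contributions sum to at most the right side of (6). ∎

Our first corollary puts the theorem in the form used in [15]. It follows from parts (a) and (b), because $u(\sigma_1,\sigma_2)\le v(\sigma_1)+\eta$.

**Corollary 1** *Let $\sigma_2$ be a fixed $\eta$-best response to $\sigma_1$. If $k=q$, then every outcome satisfies*
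$$u(\sigma_1^*,\sigma_2)-u(\sigma_1,\sigma_2)\ge-2\varepsilon-\eta,$$
*which is $-3\varepsilon$ when $\eta=\varepsilon$. For every $k$,*
$$\mathbb E\,u(\sigma_1^*,\sigma_2)-u(\sigma_1,\sigma_2)\ge\big(v^G-v(\sigma_1)\big)-2\varepsilon-\eta-\delta_1-\delta_2.$$

For independent uniform types, the base strategy and the rescaling can both be dropped.

**Corollary 2** *Suppose that chance privately deals independent uniform types from $[n]$ and $[q]$, and that $|u|\le1$. Suppose also that each type of player 1 has at most $A$ pure strategies and each type of player 2 has at most $B$. Draw $S_j$ and $T_j$ as in Definition 5, with $m$ dividing $n$. Independently for each $j$, compute an $\varepsilon$-Nash equilibrium of $\Gamma$ with the deal restricted to $S_j\times T_j$, and join player 1's strategies. The expected exploitability of the result in $\Gamma$ is at most*
$$2\varepsilon+3\sqrt{\frac{\ln B}{m}}+\min\left\{3\sqrt{\frac{\ln A}{k}}+4\sqrt{\frac{m\ln B}{n}},\;\;12\lceil\log_22k\rceil\sqrt{\frac{\ln A\ln B}{k}}\right\}.$$

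PROOF. Equation (1) holds with $c_t=0$ and with $g_{it}$ equal to the expected utility given the deal $(i,t)$. For these functions $L\le1$, and $U_{S,T}$ is the utility of the restricted game. The proofs of (b)–(d) use only (1) and the linearity of $c_t$ and $g_{it}$ in each mixed strategy, so they apply unchanged. ∎

These results have limits. The accuracy $\varepsilon$ is measured in the rescaled game. For independent uniform types with $|u|\le1$ we have $|U_{S,T}|\le3$, so the scale does not grow with $p$. In general, rescaling can enlarge payoffs, and removing $p$ from the solver's error is then a change of units. Removing it from the opponent's error $\eta$ is not, since the first example of this section loses a constant even with exact grafts. The guarantee for every outcome requires $k=q$. The sampling terms are useful only when $L$ is moderate, and $L$ can be of order $\sqrt n$ when the types are public. Finally, $\ln A$ and $\ln B$ grow with the size of a block, so we make no numerical claim for a game such as Texas Hold'em.

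## 4 Lower Bounds

We now show that the terms $\delta_1$ and $\delta_2$ are not artifacts of our construction.

**Definition 6 (Local Method)** *An **$(m,k)$-local method** computes the strategy for each block $G_i$ by a separate procedure. The procedure knows the game tree without its utilities, the base strategy, and all base payoffs $c_t$. It may adaptively read functions $g_{i't}$ involving at most $m$ blocks of player 1, counting $G_i$, and at most $k$ blocks of player 2. The procedures may share random bits and have unlimited computation, but do not communicate.*

Randomized grafting with independent solves is $(m,k)$-local.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $A,B\ge2$, $n\ge10^6m$ and $q\ge18k$. For every $(m,k)$-local method, there are a game, a base strategy and a fixed strategy $\sigma_2$ for which the method's output $x$ satisfies*
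$$\mathbb E\,u(x,\sigma_2)\le v^G-c\min\left\{1,\sqrt{\frac{\ln B}{m}}+\sqrt{\frac{\ln A}{k}}\right\}.$$
*The game has independent uniform private types as its blocks, at most $A$ and $B$ pure strategies per block, $G_0=\emptyset$, $|u|\le1$ and $L\le1$.*

We give one random game for each square root, and the theorem follows by taking the larger of the two bounds. In each case we bound the shortfall averaged over the game, so some realization has at least that shortfall. We may assume that a procedure reads as many blocks as it is allowed. The hidden data of the blocks will be independent and identically distributed given a parameter $\theta$. The data that a procedure sees are then an independent sample, even when it chooses the blocks adaptively.

### 4.1 Few Blocks of the Player

**Construction.** Let $K=\min\{\lfloor\log_2B\rfloor,m\}$, $\alpha=\frac12\sqrt{K/m}$ and $\beta=1-\alpha$. Player 1 passes or acts, and the base always passes. Without observing her, player 2 chooses $b\in\{0,1\}^K$. His type is irrelevant.

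Passing pays $\frac{3}{4K}\sum_sb_s$. Acting adds an amount that depends on the class of player 1's type:

| Class | Added if $b_s=0$ | Added if $b_s=1$ | Probability |
|---|---|---|---|
| $(s,\text{strong})$, $s\in[K]$ | $2$ | $-1$ | $\beta^{\theta_s}/(4K)$ |
| $(s,\text{weak})$, $s\in[K]$ | $1$ | $-2$ | $1/(4K)$ |
| idle | $0$ | $0$ | the remainder, at least $1/2$ |

The parameter $\theta$ is uniform in $\{0,1,2\}^K$. Given $\theta$, the classes of the $n$ types are drawn independently and become part of the game. The base payoffs reveal nothing about them.

**Analysis.** Let $h_s$ and $\ell_s$ be $4K$ times the probability that player 1 acts and has class $(s,\text{strong})$ or $(s,\text{weak})$, respectively. Her utility against $b$ is $\frac1{4K}\sum_s\pi_s(b_s)$, where
$$\pi_s(0)=2h_s+\ell_s,\qquad\pi_s(1)=3-h_s-2\ell_s.$$

Consider the strategy in which strong types act and types of class $(s,\text{weak})$ act with probability $1-\beta^{\theta_s}$. Given $\theta$, both $\pi_s(0)$ and $\pi_s(1)$ have mean $1+\beta^{\theta_s}$. Each $\pi_s(\cdot)/(4K)$ is a constant plus an average of $n$ independent variables with second moment at most $2/K$. The expected minimum of the two is therefore within $2\sqrt{2/(Kn)}$ of their common mean, and
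$$\mathbb E[v^G|\theta]\ge\frac1{4K}\sum_s(1+\beta^{\theta_s})-3\sqrt{K/n}.\tag{7}$$

Now consider the method's output, and let bars denote expectations given $\theta$. Let $\sigma_2$ choose each $b_s$ to minimize $\bar\pi_s(b_s)$. This strategy depends only on $\theta$ and the method. Put
$$d_s(\theta)=1+\beta^{\theta_s}-\min\{\bar\pi_s(0),\bar\pi_s(1)\}.$$
The minimum is at most $\bar\pi_s(0)\le2\beta^{\theta_s}+\bar\ell_s$. It is also at most $(\bar\pi_s(0)+2\bar\pi_s(1))/3=2-\bar\ell_s$. Together these give
$$d_s(\theta)\ge\big|\bar\ell_s-(1-\beta^{\theta_s})\big|.\tag{8}$$

Fix $s$ and the other coordinates of $\theta$. Let $P_r$ be the distribution of a class when $\theta_s=r$, and let $\bar\ell^{(r)}$ be the corresponding value of $\bar\ell_s$. We have $P_1^2=P_0P_2$ on every class except idle. If the idle class has probability $z\ge1/2$ under $P_0$, then on that class
$$P_1^2-P_0P_2=\frac{z\alpha^2}{4K}+\frac{\alpha^2}{16K^2}\le\frac{\alpha^2}{K}z^2\le\frac{\alpha^2}{K}P_0P_2.$$
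Every sequence of $m$ classes therefore satisfies $P_1^2\le(1+\alpha^2/K)^mP_0P_2\le e^{1/4}P_0P_2$ for the product distributions.

The quantity $\bar\ell^{(r)}$ is the mean of a nonnegative function of a uniform block $i$, the random bits, and the $m$ classes seen by the procedure for $i$. This function does not depend on $r$. By Cauchy–Schwarz,
$$\big(\bar\ell^{(1)}\big)^2\le e^{1/4}\,\bar\ell^{(0)}\bar\ell^{(2)}.\tag{9}$$

Suppose that $d_s\le\alpha/5$ for all three values of $\theta_s$. Then (8) gives $\bar\ell^{(0)}\le\alpha/5$, $\bar\ell^{(1)}\ge4\alpha/5$ and $\bar\ell^{(2)}\le11\alpha/5$. This contradicts (9), since $16>11e^{1/4}$. As $d_s\ge0$, its average over $\theta$ is at least $\alpha/15$. By (7), the average shortfall is at least
$$\frac{\alpha}{60}-3\sqrt{\frac Kn}\ge\frac1{200}\sqrt{\frac Km}.$$
Dividing all utilities by $3$ ensures $|u|\le1$ and $L\le1$. This proves the bound for the first square root. The argument places no restriction on $k$, so it also applies to the setting of Theorem 1(a).

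### 4.2 Few Blocks of the Opponent

**Construction.** This case follows Assouad's method [14]. Let $K=\min\{\lfloor\log_2A\rfloor,k\}$ and $\alpha=\frac12\sqrt{K/k}$. Player 1 chooses $a\in\{-1,1\}^K$, and the base chooses uniformly. Player 2 has a single move. His type $t$ carries a coordinate $s_t$ and a sign $\chi_t$, and the utility is $a_{s_t}\chi_t$. Thus $c_t=0$ and $L\le1$.

Draw $\theta$ uniformly from $\{-1,1\}^K$. Independently for each $t$, draw $s_t$ uniformly and set $\chi_t=\theta_{s_t}$ with probability $(1+\alpha)/2$.

**Analysis.** Playing $a=\theta$ shows that $\mathbb E\,v^G\ge\alpha$. Fix a block of player 1, and let $R$ be the set of $k$ types that its procedure reads. Bounding each inner sum below by its mean and standard deviation given $\theta$, we get
$$\mathbb E\sum_{t\in R}a_{s_t}\chi_t\le\sum_s\mathbb E\Big|\sum_{t\in R:\,s_t=s}\chi_t\Big|\le k\alpha+\sqrt{kK}=3k\alpha.$$

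Each unread type contributes $\frac\alpha K\sum_s\mathbb E[a_s\theta_s]$ in expectation. The two laws of the sample obtained by flipping $\theta_s$ have Hellinger affinity
$$\Big(1-\frac{1-\sqrt{1-\alpha^2}}{K}\Big)^k\ge1-\frac{k\alpha^2}{K}=\frac34.$$
Their total variation distance is thus at most $\sqrt{1-9/16}<2/3$, which gives $\mathbb E[a_s\theta_s]\le2/3$. The block's expected utility is at most $3k\alpha/q+2\alpha/3\le5\alpha/6$. The average shortfall is therefore at least $\frac1{12}\sqrt{K/k}$, which completes the proof of Theorem 2. ∎

## 5 Conclusion

We have shown that random grouping and rescaling substantially strengthen the guarantee for strategy grafting. With the opponent represented in full, the loss relative to the base no longer grows with the number of grafts. With both players sampled, one round of independent solves comes within an explicit sampling error of the best grafted strategy. For bounded concentration and sufficiently many blocks, this error is optimal up to a constant among local methods against a fixed opponent. When $p\ge m$, it is also optimal against an opponent who sees the result. We do not know whether the logarithmic factor in Theorem 1(d) is necessary, and we have not evaluated the method experimentally.
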